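\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\sE}{\mathsf E}
\newcommand{\sP}{\mathsf P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\SDF}{\textup{\textsc{SDF}}}
\newcommand{\Exact}{\textup{\textsc{Exact}}}
\newcommand{\Cert}{\textup{\textsc{Cert}}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Universal Degeneracy\\ in Exact Boolean Moment--SOS Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

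\begin{document}
\maketitle

\begin{abstract}
Suppose that a Boolean moment--sum-of-squares (Moment--SOS) relaxation has a unique rank-one optimum and a strictly complementary SOS certificate. Kang proved that ADMM, sGS--ADMM, and PDHG then converge eventually linearly. He conjectured explicit bounds that would turn this rate into a complexity advantage over general semidefinite programs.

We prove that these relaxations are universal at every fixed order $d\ge2$. Take any linear matrix inequality with integer data that has a solution in the unit ball. Up to a doubly exponentially small loosening of the constraints, its solution set in the ball is a linear image of the optimal certificate set of an unconstrained binary quadratic problem that satisfies both hypotheses. The problem is built in polynomial time.

Three worst-case results follow from the construction. Each holds at every fixed $d\ge2$, under both hypotheses, for quadratic objectives in $n$ variables with polynomially bounded integer coefficients. First, computing a matrix within distance $1$ of an optimal certificate, given the minimizer, is polynomial-time equivalent to exact semidefinite feasibility. At order one this task is easy. Second, every rational optimal certificate can require $2^{n^{\Omega(1)}}$ bits. Third, with fixed parameters and the zero start, the three splitting methods can keep relative error $1-o(1)$ in the moment matrix for $2^{2^{n^{\Omega(1)}}}$ iterations.
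\end{abstract}

\section{Introduction}

\paragraph{Problem statement.}
For a polynomial $f$, write
\[
 \OPT(f):=\min_{x\in\{\pm1\}^n}f(x).
\]
We study the case of quadratic $f$, known as QUBO. The order-$d$ relaxation in the Moment--SOS hierarchy \cite{Las01,Par03,Lau03} is a pair of semidefinite programs (SDPs). The primal variable is a moment matrix, and the dual variable is the Gram matrix of an SOS certificate. The relaxation is \emph{exact} when its value equals $\OPT(f)$.

\paragraph{Exact and benign.}
Kang \cite{Kan26} asked how much computational difficulty remains in a low-order relaxation that is exact. He considered two hypotheses: the moment optimum is unique and has rank one, and some optimal certificate is strictly complementary. We call $f$ \emph{benign at order $d$} when both hold. For $d\ge2$ a benign relaxation is still degenerate and has a continuum of optimal certificates. Kang nevertheless proved an error bound near the whole optimal set. It implies that ADMM, sGS--ADMM, and PDHG converge linearly after a finite entrance time.

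\paragraph{Rates versus complexity.}
That theorem bounds neither the rate nor the entrance time. The first open problem of \cite{Kan26} conjectures explicit bounds on its constants, with the aim of separating these relaxations from general SDPs in complexity.

There are good reasons to expect a separation. The feasible set depends only on $n$ and $d$ and contains the identity matrix. The optimum is a $\pm1$ matrix. If $f$ has small integer coefficients, then all optimal certificates have small norm, and the two lowest values of $f$ are well separated. General SDPs have none of these properties. Deciding their feasibility exactly is not known to be in $\mathsf P$ or even in $\mathsf{NP}$ \cite{Ram97,SDP26}, and it is at least as hard as comparing numbers given by arithmetic circuits \cite{TV08}.

\paragraph{Main message: the degeneracy is universal.}
From order two on, the certificate set of a benign relaxation can encode an arbitrary bounded SDP. Kang's theorem measures progress by the distance to the optimal set. In that measure, benign relaxations have the same worst-case complexity as semidefinite feasibility.

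\begin{theorem}[Universal degeneracy, informal]\label{thm:informal}
Fix $d\ge2$. Every nonempty intersection of the unit ball with a spectrahedron given by integer data is, up to a doubly exponentially small loosening of its constraints, a linear image of the order-$d$ certificate set of a benign QUBO of polynomial size. Moreover, there is $c=c(d)>0$ such that the following hold for benign QUBOs with polynomially bounded integer coefficients.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Given the minimizer, finding a matrix within Frobenius distance $1$ of the certificate set is polynomial-time equivalent to exact semidefinite feasibility.
\item On some instances, every rational optimal certificate has at least $2^{n^c}$ bits.
\item On some instances, ADMM, sGS--ADMM, and PDHG, with fixed parameters and the zero start, keep relative error $1-o(1)$ in the moment matrix for $2^{2^{n^c}}$ iterations.
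\end{enumerate}
The formal statements are Theorems~\ref{thm:universal}, \ref{thm:complete}, \ref{thm:bits}, and~\ref{thm:slow}.
\end{theorem}

The threshold $d=2$ is sharp in the sense that the order-one certificate is given by a short rational formula (Proposition~\ref{prop:one}).

\paragraph{Contributions.}
\begin{enumerate}[label=\textup{(\Roman*)}]
\item \textbf{Universality} (\S\ref{sec:pencil}--\S\ref{sec:boolean}). We encode a matrix inequality in a quartic form whose approximate SOS decompositions reveal approximate solutions. We then place the form inside a QUBO. The main difficulty is that certificates are normally constrained through extra zeros of the objective, and a unique moment optimum forbids such zeros. We use pseudo-points whose objective value is positive but doubly exponentially small.
\item \textbf{Complexity} (\S\ref{sec:complexity}). We classify the problem of approximating an optimal certificate, up to polynomial-time equivalence, at every fixed order. We also prove an unconditional lower bound on the length of exact rational certificates. Earlier bit-size lower bounds for Boolean SOS use constraints beyond the cube \cite{RW17,Hak21}.
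\item \textbf{Splitting methods} (\S\ref{sec:splitting}). We show that the constants in Kang's error bound cannot both have singly exponential lower bounds in terms of $n$, the coefficient size, and the gap between the two lowest values of $f$. This refutes the conjecture when it is read as asking for efficient bounds in these parameters.
\end{enumerate}
The construction uses several known devices, most notably the block substitution of Raghavendra and Weitz \cite{RW17}. They are credited where they appear.

\paragraph{Organization.}
Related work is in Appendix~\ref{app:related}. Proofs not given in the main text are in Appendices~\ref{app:decode}--\ref{app:slow}.

\paragraph{Notation.}
We pass freely between signs $x_i$ and bits $\xi_i=(1-x_i)/2$, and write $|\xi|=\sum_i\xi_i$. Polynomials on the cube are multilinear, and $f(0)$ is the value at the all-zero bit vector. An \emph{integer QUBO} is a quadratic with integer coefficients in the bits. The norm $\|h\|_1$ is the sum of the absolute values of the coefficients, taken in the bits for polynomials on the cube. The coefficient of a monomial $\mu$ in a power series $\Phi$ is $[\mu]\Phi$. Throughout,
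\[
 \eps_i:=2^{-2^i},\qquad\text{so that}\qquad \eps_0=\tfrac12,\quad \eps_i=\eps_{i-1}^2 .
\]
The order $d$ is fixed, and constants and polynomial bounds may depend on it.

\section{Certificates of Exact Boolean Relaxations}\label{sec:cert}

\paragraph{The relaxation.}
We use the quotient formulation of \cite{Kan26}. Let $b_d(x)=(x^T)_{|T|\le d}\in\R^N$ be the monomial vector. A feasible moment matrix has the form $X_{T,T'}=L(x^Tx^{T'})$, where $L$ is a linear functional on cube polynomials of degree at most $2d$, $L(1)=1$, and $X\succeq0$. The relaxation minimizes $L(f)$. The \emph{certificate set} is
\[
 \cS_d(f):=\{S\succeq0:\ b_d(x)^\top S\,b_d(x)=f(x)-\OPT(f)\text{ on the cube}\}.
\]
The identity matrix is strictly feasible, so by strong duality the relaxation is exact if and only if $\cS_d(f)\ne\emptyset$. Averaging over the cube shows that every $S\in\cS_d(f)$ has
\begin{equation}\label{eq:trace}
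 \|S\|_F\le\tr S=\operatorname{mean}(f)-\OPT(f).
\end{equation}
Formally, $f$ is \emph{benign at order $d$} if the only optimal moment matrix is $X_\star=b_d(x_\star)b_d(x_\star)^\top$, with $x_\star$ the minimizer, and $\cS_d(f)$ contains a matrix of rank $N-1$.

\paragraph{A test for benign objectives.}
Write $g\succeq_2g'$ if, on the cube, $g-g'$ is a sum of squares of polynomials of degree at most two. Let $f\succeq_20$. We say that $f$ \emph{dominates} a polynomial $e$ of degree at most two if $Cf\succeq_2e^2$ for some $C>0$.

\begin{lemma}[Domination]\label{lem:dom}
The polynomials dominated by $f$ form a vector space. If $e,e'$ are affine and $e$ is dominated, then so is $ee'$. If $f(0)=0$ and $f$ dominates every bit, then $f$ is benign at every order $2\le d\le n$.
\end{lemma}

\begin{proof}
The first claim follows from $2e^2+2e'^2-(e+e')^2=(e-e')^2$. For the second, write $e'=\sum_{i=0}^na_ix_i$ with $x_0=1$, and multiply the identity
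\[
 (n+1)\sum_ia_i^2-e'^2=\sum_{i<j}(a_ix_i-a_jx_j)^2
\]
by $e^2$.

In the third claim, $\xi_i^2=\xi_i$ gives $f\succeq_2\gamma|\xi|$ for some $\gamma>0$. For $|T|<d$ and $i\notin T$ we have $(x^T-x^{T\cup\{i\}})^2=4\xi_i$. The sum of all these squares is a positive multiple of $|\xi|$. Its Gram matrix is the Laplacian of a connected graph, so it has rank $N-1$. Hence $f$ has a certificate $S$ of rank at least $N-1$. Since $f(0)=0$, the kernel of $S$ is spanned by $b_d(x_\star)$. An optimal $X$ satisfies $\ip SX=0$, and therefore $X=X_\star$.
\end{proof}

The following standard observation is the baseline for our results.

\begin{proposition}[Order one]\label{prop:one}
Given an integer QUBO $f$ and a minimizer $x_\star$, one can decide in polynomial time whether $\cS_1(f)\ne\emptyset$. If so, it consists of one rational matrix, computable in polynomial time.
\end{proposition}

\begin{proof}
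The coefficients of $f$ determine the off-diagonal entries of a certificate $S$. The equation $S\,b_1(x_\star)=0$ then determines the diagonal. It remains to test one rational matrix for positive semidefiniteness.
\end{proof}

\section{Matrix Pencils as Quartic Forms}\label{sec:pencil}

The cube plays no role in this section. A \emph{pencil} is a map $A(y)=A_0+\sum_{i=1}^ry_iA_i$ with integer symmetric $p\times p$ matrices and $r\ge1$. Let $H$ be one plus the sum of the absolute values of all their entries. For $\eps\ge0$ put
\[
 K(\eps):=\{y\in\R^r:\ \|y\|_2\le1+\eps,\ A(y)\succeq-\eps I\},\qquad K:=K(0).
\]
Introduce real variables $z=(s,v)$, where $s\in\R$ and $v=(t,\alpha,\beta)\in\R^p\times\R^r\times\R^r$. Define
\begin{gather}
 g_0:=t^\top A_0t+\sum_{i=1}^r(\alpha_i^2+\beta_i^2),\qquad
 g_i:=t^\top A_it+\alpha_i^2-\beta_i^2\quad(1\le i\le r),\notag\\
 F:=s^4+2s^2g_0+\sum_{i=1}^rg_i^2 .\label{eq:F}
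\end{gather}
Each $y\in K$ writes $F$ as a sum of squares of quadratic forms, because
\begin{equation}\label{eq:Fsos}
 F=(1-\|y\|_2^2)s^4+\sum_{i=1}^r(g_i-y_is^2)^2
 +2s^2\Bigl(t^\top A(y)t+\sum_{i=1}^r\bigl((1+y_i)\alpha_i^2+(1-y_i)\beta_i^2\bigr)\Bigr).
\end{equation}
The next lemma is a converse that tolerates errors. Its proof is in Appendix~\ref{app:decode}.

\begin{lemma}[Decoding]\label{lem:decode}
Let $\Phi$ be a quadratic form in $z$ with values in a Euclidean space. Suppose that $\bigl|\|\Phi(z)\|^2-F(z)\bigr|\le\delta\le\frac14$ whenever $\|z\|_\infty\le1$. Then the vector with entries
\[
 y_i:=-\ip{[s^2]\Phi}{[\alpha_i^2]\Phi}
\]
lies in $K\bigl(2(r+2)H\sqrt\delta\bigr)$.
\end{lemma}

\section{Boolean Realization of a Pencil}\label{sec:boolean}

We turn $F$ into a benign QUBO in three steps. The proofs are in Appendix~\ref{app:boolean}. Put $\Delta:=4d$ and $m:=\Delta+1$.

\subsection{Block sums act as real variables}

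Following \cite{RW17}, we replace each real variable by a \emph{block sum}
\[
 (\xi_1+\dots+\xi_m)-(\xi_{m+1}+\dots+\xi_{2m})\in\{-m,\dots,m\}
\]
of $2m$ fresh bits. Let $u$ be the vector of all block sums. For a polynomial $h$ of degree at most $2m$ in the block bits, its average conditional on $u$ is a polynomial $\sE h$ in $u$ of degree at most $\deg h$. This polynomial is unique, since each block sum takes $2m+1$ values. We may therefore evaluate it at non-integer points.

The next lemma is a several-block form of Blekherman's decomposition \cite{LPWY16}, which underlies Grigoriev's knapsack bound \cite{Gri01}. We include a proof because we need its explicit form.

\begin{lemma}[Block decomposition]\label{lem:block}
There are a finite index set, rational numbers $\kappa_\psi\ge0$, polynomials $\omega_\psi(u)$, and rational linear maps $h\mapsto p_{h,\psi}(u)$ such that, for all $h,h'$ of degree at most $\Delta$,
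\begin{equation}\label{eq:block}
 \sE(hh')=\sum_\psi\kappa_\psi\,\omega_\psi\,p_{h,\psi}\,p_{h',\psi}.
\end{equation}
Each $p_{h,\psi}$ has degree at most $\Delta$. Each $\omega_\psi$ is a product of at most $\Delta$ factors $1-u_i^2/k^2$ with integers $2\le k\le m$.
\end{lemma}

In particular $\sE(h^2)(u)\ge0$ at every real point with $\|u\|_\infty<2$. These points are the pseudo-points mentioned in the introduction.

\subsection{Isolating the minimizer}

Add blocks $w_0,\dots,w_B$ and one more bit $\zeta$. Let $\xi$ now list all bits, including $\zeta$, and define
\begin{equation}\label{eq:G}
 G:=(2w_0-\zeta)^2+\sum_{i=1}^B(w_i-w_{i-1}^2)^2+w_B^2+(1-\zeta)|\xi| .
\end{equation}
Repeated squaring of this kind appears in \cite{PK97,OD17,RW17}.

\begin{lemma}[Isolation]\label{lem:pin}
We have $G(0)=0$, and $G\ge1$ at every other cube point. Moreover $G\succeq_20$, and $G$ dominates every bit. At $\zeta=1$, $G$ is a polynomial in $w$, and its value at $\bar w:=(\eps_0,\dots,\eps_B)$ is $\eps_B^2$.
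\end{lemma}

Thus $G$ supplies both of Kang's hypotheses while costing almost nothing at $\zeta=1$, $w=\bar w$. It leaves all other blocks free there.

\subsection{From quartic to quadratic at order two}

Let $h$ be an integer polynomial of degree at most four in $M$ bits, with $h(0)=0$. Introduce a bit $\chi_I$ for each $I\subseteq[M]$ with $1\le|I|\le4$, where $\chi_{\{i\}}=\xi_i$. Let $\widehat h$ be the linear form obtained by replacing each monomial $\xi^I$ with $\chi_I$. For bits $a,b,c$, the quadratics
\[
 D_1=c(1-a),\qquad D_2=c(1-b),\qquad D_3=(c-a)(c-b)
\]
take only the values $0$ and $1$. Their sum is Rosenberg's penalty \cite{Ros75}, which vanishes exactly when $c=ab$. Let $R$ be the sum of these penalties for $(a,b,c)=(\chi_I,\chi_J,\chi_{I\cup J})$, over all ordered pairs with $|I|,|J|\in\{1,2\}$. The \emph{lift} of $h$ is the integer QUBO
\begin{equation}\label{eq:lift}
 f:=\widehat h+(16M\|h\|_1+1)R .
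\end{equation}

\begin{lemma}[Lift]\label{lem:lift}
Suppose that $h\ge1$ at every nonzero cube point.
\begin{enumerate}[label=\textup{(\alph*)}]
\item We have $f(0)=0$ and $f\ge1$ elsewhere. The substitution $\chi_I=\xi^I$ turns $f$ into $h$.
\item If $h=\sum_lv_l^2$ with $\deg v_l\le2$, then $f-\sum_l\widehat v_l^{\,2}$ is a sum of squares of quadratics that vanish under this substitution.
\item If $h$ dominates every $\xi_i$, then $f$ dominates every $\chi_I$.
\end{enumerate}
\end{lemma}

\subsection{The universality theorem}

\begin{theorem}[Universality]\label{thm:universal}
Fix $d\ge2$. From a pencil $A$ and an integer $\ell\ge0$ in unary, one can compute in polynomial time an integer QUBO $f$ and a description of a linear map $\pi$ from symmetric $N\times N$ matrices to $\R^r$, with the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The unique minimizer of $f$ is $0$, and $f(0)=0$. The coefficients of $f$ are bounded by a polynomial in $H$ and the number $n\ge r$ of its variables.
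\item $\pi(\cS_d(f))\subseteq K(\eps_\ell)$.
\item If $K\ne\emptyset$, then $f$ is benign at every order from $2$ to $n$, and $K\subseteq\pi(\cS_d(f))$.
\item Each coefficient of $\pi$ is given as a rational polynomial, taken from a finite list that depends only on $d$, evaluated at some of the numbers $\eps_i$.
\end{enumerate}
\end{theorem}

\paragraph{Proof outline.}
The objective is the lift of $F+WG$ for a suitable integer $W$. Identity \eqref{eq:Fsos} gives a certificate for each $y\in K$, and the domination lemmas make the objective benign. Conversely, take any certificate of order $d$. Set $\zeta=1$, average over the blocks, and evaluate at $w=\bar w$. By Lemma~\ref{lem:block}, the result is an identity
\[
 F(z)+W\eps_B^2=\|\Psi(z)\|^2
\]
with $\Psi$ analytic near the origin. Since $F$ vanishes to order four, the constant and linear parts of $\Psi$ are tiny. The quadratic part is therefore an approximate SOS decomposition of $F$, and Lemma~\ref{lem:decode} decodes it.

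\begin{remark}[An exact version]
Take $B=0$ and omit the term $w_B^2$ from \eqref{eq:G}. The same proof, with $\delta=0$, gives a rational map $\pi$ with $\pi(\cS_d(f))=K$. The Boolean minimizer is still unique, but we no longer assert that $f$ is benign. For example, the pencil with blocks $\left(\begin{smallmatrix}2y&1\\1&y\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&2y\\2y&2\end{smallmatrix}\right)$ has $K=\{1/\sqrt2\}$. It yields an integer QUBO that is exact at order two and has no rational optimal certificate of order $d$.
\end{remark}

\section{Consequences for Complexity}\label{sec:complexity}

We compare three problems in the Turing model. The last two are promise problems.
\begin{description}
\item[$\SDF$.] Given integer symmetric matrices $M_0,\dots,M_k$ in binary, decide whether $M_0+\sum_ix_iM_i\succeq0$ for some $x\in\R^k$.
\item[$\Exact_d$.] Given an integer QUBO and its unique minimizer, decide whether order $d$ is exact.
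\item[$\Cert_d$.] Given an integer QUBO $f$ that is benign at order $d$, and its minimizer, return a rational matrix within Frobenius distance $1$ of $\cS_d(f)$.
\end{description}
No boundedness or constraint qualification is assumed in $\SDF$.

\begin{theorem}[Equivalence with semidefinite feasibility]\label{thm:complete}
For every fixed $d\ge2$, the problems $\SDF$, $\Exact_d$, and $\Cert_d$ are equivalent under polynomial-time Turing reductions. Each reduction from $\SDF$ makes one call, on an objective with polynomially bounded coefficients. For $\Cert_d$, that objective is benign already at order two.
\end{theorem}

Consider any solver that converges linearly on benign order-two relaxations. If its entrance time, inverse contraction gap, and bit cost per iteration were all polynomial in the input size, then $\SDF$ would be in $\mathsf P$.

The reduction to $\Cert_d$ must produce an exact relaxation whatever the answer is. It joins the given system with Ramana's alternative system \cite{Ram97}. The join is always feasible, and one coordinate of any of its points tells which of the two systems is feasible.

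A benign integer QUBO always has rational optimal certificates. Indeed, a strictly complementary certificate is an interior point of $\cS_d(f)$ relative to a rational affine space. The next theorem shows that all of these rational certificates can be long.

\begin{theorem}[Exponential bit size]\label{thm:bits}
For every fixed $d\ge2$ there are $c>0$ and integer QUBOs in arbitrarily many variables $n$, with polynomially bounded coefficients and benign at every order from $2$ to $n$, such that the common denominator of every rational matrix in $\cS_d(f)$ exceeds $2^{2^{n^c}}$.
\end{theorem}

By \eqref{eq:trace}, these certificates have polynomially bounded entries. Both theorems are proved in Appendix~\ref{app:complexity}.

\section{Consequences for Splitting Methods}\label{sec:splitting}

We use the algorithms and the equality encoding $\cA_d$ of \cite{Kan26}; Appendix~\ref{app:slow} recalls what we need. ADMM and sGS--ADMM have a penalty $\sigma>0$ and a multiplier step $\tau\in(0,2)$. We specify the PDHG steps through $\rho:=\eta_x/\eta_y>0$ and $\theta:=\sqrt{\eta_x\eta_y}\,\|\cA_d\|_{\rm op}\in(0,1)$.

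Let $\delta_\sigma$ be the Douglas--Rachford residual and $\mathcal Z_\star$ its zero set. For a benign objective, Kang's theorem gives $c_\sigma,t_\sigma>0$ such that
\begin{equation}\label{eq:eb}
 \|\delta_\sigma(Z)\|_F\ge c_\sigma\dist_F(Z,\mathcal Z_\star)\qquad\text{if }\dist_F(Z,\mathcal Z_\star)\le t_\sigma .
\end{equation}

\begin{theorem}[Doubly exponential delay]\label{thm:slow}
Fix $d\ge2$. There is $c>0$ such that, for all large $n$, some integer QUBO in $n$ variables, with coefficients of absolute value at most $n$, is benign at every order from $2$ to $n$ and has the following properties at order $d$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Start ADMM, sGS--ADMM, or PDHG with all variables zero. For every $k\le2^{2^{n^c}}$, the primal iterate satisfies
\[
 \frac{\|X^k-X_\star\|_F}{\|X_\star\|_F}\ge1-\frac{C}{\sqrt n},
\]
where $C$ depends only on $(\sigma,\tau)$, respectively $(\rho,\theta)$.
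\item Any constants valid in \eqref{eq:eb} satisfy $c_\sigma\min\{t_\sigma,1\}\le2\sqrt\sigma\;2^{-2^{n^c}}$.
\end{enumerate}
\end{theorem}

The pseudo-point $\bar w$ gives a feasible moment matrix whose objective value is $\eps_B^2$ and whose norm is much smaller than $\|X_\star\|_F$. This matrix yields a point that each method almost fixes. Nonexpansiveness then keeps the iterates near that point for a long time.

\section{Conclusion}

For approximating the optimal certificate, the worst-case complexity of a benign QUBO relaxation is now determined at every fixed order. Given the minimizer, the task is polynomial at order one and equivalent to semidefinite feasibility at every higher order. Eventual linear convergence is compatible with exponentially long rational certificates and with a doubly exponential delay.

\paragraph{Limitations.}
Our instances are engineered and the exponents $c$ are small, so the results do not predict behavior on random or practical data. They concern the distance to the optimal set and exact certificates. The value of the relaxation can be approximated in polynomial time, together with a certificate for a slightly weaker bound \cite{OD17}. We claim no complexity-theoretic hardness for finding the minimizer itself; an integral optimum is the setting of lattice-based cutting-plane methods \cite{Jia22}. We also do not exclude bounds in terms of a condition measure, such as the eigenvalue gap of a strictly complementary certificate. Theorem~\ref{thm:slow} shows that any measure that bounds the iteration count polynomially must be doubly exponential on some small inputs.

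\paragraph{Open problems.}
Does Theorem~\ref{thm:complete} hold for constant \emph{relative} Frobenius error? Does Theorem~\ref{thm:slow} extend to adaptive penalty rules?

\appendix

\section{Related Work}\label{app:related}

\paragraph{Linear rates and slow phases.}
Local linear convergence of splitting methods under regularity at the limit point is proved in \cite{KJY26,Jia26,DLY26}. Kang \cite{Kan26} removes that requirement for benign Boolean relaxations. Ding and Yang \cite{DY26} develop a log-det variant of PDHG aimed at global linear convergence whenever a strictly complementary solution exists. Slow regions in general conic programs are studied in \cite{KY26}. Our lower bounds hold inside the benign Boolean class and are measured in the input size.

\paragraph{Bit complexity of SOS.}
O'Donnell \cite{OD17} showed that SOS proofs from constraints can need doubly exponential coefficients. He also showed that approximate certificates are short when the cube is the only constraint. Raghavendra and Weitz \cite{RW17} made his example Boolean by substituting block sums and applying Grigoriev's functional \cite{Gri01}; see also \cite{Hak21}. Their work is the closest ancestor of ours. In those examples the multipliers of the constraints are huge. Our instances have no such constraints, and the length comes from denominators. Scheiderer \cite{Sch16} found rational forms that are sums of squares over $\R$ but not over $\mathbb Q$. Rounding a strictly feasible Gram matrix to a rational one is studied in \cite{PP08}. Theorem~\ref{thm:bits} limits the efficiency of every such rounding.

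\paragraph{Exact semidefinite feasibility.}
We use Ramana's theorem of the alternative \cite{Ram97} and radius bounds from real algebraic geometry \cite{BR10}; see \cite{PK97} for versions specific to SDP. Fixing a number by imposing a primal and a dual system together is an idea of Tarasov and Vyalyi \cite{TV08}. The contrast between a small residual and a small distance to a solution was emphasized for fixed points by Etessami and Yannakakis \cite{EY10}. Weak membership in the SOS cone is decidable in polynomial time \cite{GMV26}.

\paragraph{Exactness at order one.}
Without a given minimizer, recognizing exactness of the MAX-CUT relaxation is strongly $\mathsf{NP}$-complete \cite{Bha26}. Bhardwaj, Chen, and Narayanan \cite{BCN26} study the primal optimal faces of exact MAX-CUT relaxations and connect them with exact semidefinite feasibility. In our setting the primal optimal face is a single known point. The difficulty lies in the certificate set, which is trivial at order one.

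\section{Proof of the Decoding Lemma}\label{app:decode}

Write $\Phi=s^2\phi_0+s\phi_1(v)+\phi_2(v)$, with $\phi_j$ homogeneous of degree $j$, and put $g=(g_1,\dots,g_r)$. For fixed $v$ with $\|v\|_\infty\le1$, the even part in $s$ of $\|\Phi\|^2-F$ is
\[
 (\|\phi_0\|^2-1)s^4+\bigl(\|\phi_1\|^2+2\ip{\phi_0}{\phi_2}-2g_0\bigr)s^2+\bigl(\|\phi_2\|^2-\|g\|_2^2\bigr).
\]
It is bounded by $\delta$ for $|s|\le1$. Interpolation at $s^2=0,\frac12,1$ bounds its three coefficients by $8\delta$, $8\delta$, and $\delta$. Hence $\|\phi_0\|\le1+4\delta$ and $\|\phi_2\|\le\|g\|_2+\sqrt\delta$.

Put $q(v):=\ip{\phi_0}{\phi_2(v)}$ and $\vartheta:=2\sqrt\delta$, so that $4\delta\le\vartheta\le1$. By Cauchy--Schwarz and homogeneity, all $v$ satisfy
\begin{equation}\label{eq:q}
 q(v)\le g_0(v)+\vartheta\|v\|_\infty^2,\qquad
 |q(v)|\le(1+\vartheta)\|g(v)\|_2+\vartheta\|v\|_\infty^2 .
\end{equation}
The right sides do not depend on the signs of the $\alpha_i$ and $\beta_i$. We may therefore average $q$ over these signs. This keeps \eqref{eq:q} and the coefficients of the $\alpha_i^2$, and it gives
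\[
 q=q^0(t)-\sum_iy_i\alpha_i^2+\sum_iy_i'\beta_i^2 .
\]
Take $\alpha_i=\beta_i=1$ for one $i$, with all other variables zero. Then $g=0$, so $|y_i-y_i'|\le\vartheta$.

For $a\in\R^r$, now take $\alpha_i^2=\max\{a_i,0\}$ and $\beta_i^2=\max\{-a_i,0\}$. Then
\[
 g_i=t^\top A_it+a_i,\qquad \bigl|q-q^0(t)+\ip ya\bigr|\le r\vartheta\|a\|_\infty .
\]
If $y\ne0$, the choice $t=0$, $a=y/\|y\|_2$ gives $\|y\|_2\le1+(r+2)\vartheta$. Next let $\|t\|_2=1$ and $a_i=-t^\top A_it$. Then $g=0$, $\|a\|_\infty\le H$, and $\|v\|_\infty^2\le H$, so
\[
 q^0(t)+\sum_iy_i\,t^\top A_it\ge-(r+1)H\vartheta .
\]
The first inequality of \eqref{eq:q} at $\alpha=\beta=0$ gives $q^0(t)\le t^\top A_0t+\vartheta$. Therefore $t^\top A(y)t\ge-(r+2)H\vartheta$, and $y\in K((r+2)H\vartheta)$. \qed

\section{Proofs for the Boolean Realization}\label{app:boolean}

\subsection{Proof of Lemma~\ref{lem:block}}

We use harmonic polynomials, as in \cite{LPWY16,FM19}. Consider one block first. After changing the signs of half of its variables, the block sum is $u=\frac12\sum_{i=1}^{2m}x_i$. For $0\le j\le\Delta$, let $\mathcal H_j$ be the space of homogeneous multilinear polynomials $\psi$ of degree $j$ with $\sum_i\partial_i\psi=0$.

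\emph{Spanning.} In the monomial basis, $\sum_i\partial_i$ is the adjoint of the map $U:x^T\mapsto\sum_{i\notin T}x^{T\cup\{i\}}$. Hence every homogeneous multilinear polynomial of degree $j$ equals $\psi+Ug$, with $\psi\in\mathcal H_j$ and $g$ homogeneous of degree $j-1$. On the cube, $Ug-2ug$ has degree less than $j$. By induction, every $h$ of degree at most $\Delta$ is a sum of terms $p(u)\psi$ with $\psi\in\mathcal H_j$ and $\deg p+j\le\deg h$. All steps are rational.

\emph{Orthogonality.} A polynomial $\psi\in\mathcal H_j$ is invariant under translation along the all-ones vector $\mathbf 1$. At a cube point with $|u|>m-j$, one of the vectors $x\pm\mathbf 1$ has fewer than $j$ nonzero entries, so $\psi(x)=0$. Let $\psi'\in\mathcal H_{j'}$ with $j'\le j$. Then $\sE(\psi\psi')$ has degree at most $j+j'$, and it vanishes at the $2j$ points $\pm(m-l)$, $0\le l<j$. It is therefore zero if $j'<j$. If $j'=j$, then
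\[
 \sE(\psi\psi')=\kappa(\psi,\psi')\prod_{l=0}^{j-1}\Bigl(1-\frac{u^2}{(m-l)^2}\Bigr).
\]
Here $m-l\ge2$, and $\kappa(\psi,\psi')$ is the average of $\psi\psi'$ over the cube points with $u=0$. So $\kappa$ is a rational positive semidefinite form. Choose a rational $\kappa$-orthogonal basis of each $\mathcal H_j$, with the basis $\{1\}$ for $j=0$.

\emph{Several blocks.} Fix one expansion for each monomial in a single block. Multiply these expansions across blocks and extend linearly. This gives
\begin{equation}\label{eq:expand}
 h=\sum_\psi p_{h,\psi}(u)\,\psi,\qquad \deg p_{h,\psi}+\deg\psi\le\Delta,
\end{equation}
where $\psi$ ranges over products of one basis element from each block. The blocks are independent conditional on $u$, so \eqref{eq:block} holds at all attainable $u$. Both sides have degree at most $2\Delta\le2m$, so it holds identically. The argument applies to any expansions of the form \eqref{eq:expand}. \qed

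\subsection{Proof of Lemma~\ref{lem:pin}}

All block sums vanish at $0$, so $G(0)=0$. If $\zeta=1$, then $2w_0-\zeta$ is odd. If $\zeta=0$ and $\xi\ne0$, the last term of $G$ is at least one. So $G\ge1$ away from $0$. The value at $\zeta=1$, $w=\bar w$ follows from $2\eps_0=1$ and $\eps_i=\eps_{i-1}^2$.

Each $(1-\zeta)\xi_i$ is its own square. Hence $G\succeq_20$, and $G$ dominates $2w_0-\zeta$, each $w_i-w_{i-1}^2$, $w_B$, and each $(1-\zeta)\xi_i$. Put $e_i:=w_i-\eps_i\zeta$. Then $e_0$ is dominated, and $\zeta^2=\zeta$ gives
\[
 e_i=(w_i-w_{i-1}^2)+e_{i-1}(w_{i-1}+\eps_{i-1}\zeta).
\]
Every $e_i$ is affine, so Lemma~\ref{lem:dom} shows by induction that all of them are dominated. It follows that $\zeta=(w_B-e_B)/\eps_B$ is dominated, and then so is $\xi_i=\zeta\xi_i+(1-\zeta)\xi_i$. \qed

\subsection{Proof of Lemma~\ref{lem:lift}}

(a) We have $R=0$ exactly when $\chi_I=\xi^I$ for all $I$, and then $f=h$. At all other points $R\ge1$ and $\widehat h\ge-\|h\|_1$, so $f\ge1$.

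(b) Consider any $h'=\sum_lv_l^2$ with $\deg v_l\le2$, $h'(0)=0$, and $\operatorname{mean}(h')\le\|h\|_1$. Each $v_l$ vanishes at $0$, so $v_l=\sum_{1\le|I|\le2}v_{l,I}\xi^I$. Each $v_{l,I}$ is a sum of at most $M$ Fourier coefficients of $v_l$, multiplied by $-2$ or $4$. By Parseval's identity, $v_{l,I}^2\le16M\operatorname{mean}(v_l^2)$. Hence $V_{IJ}:=\sum_lv_{l,I}v_{l,J}$ satisfies $|V_{IJ}|\le16M\|h\|_1$. Now
\[
 \widehat{h'}-\sum_l\widehat v_l^{\,2}=\sum_{I,J}V_{IJ}(\chi_{I\cup J}-\chi_I\chi_J),
 \qquad c-ab=D_1+D_2-D_3 .
\]
It follows that
\begin{equation}\label{eq:liftid}
 \widehat{h'}+16M\|h\|_1R-\sum_l\widehat v_l^{\,2}
 \quad\text{is a nonnegative combination of the terms }D_1,D_2,D_3\text{ of }R.
\end{equation}
Each such term is its own square and vanishes under the substitution. Taking $h'=h$ proves (b).

(c) Choose $\gamma>0$ with $h':=h-\gamma|\xi|\succeq_20$. By \eqref{eq:liftid}, $f\succeq_2\gamma|\xi|+R$. So $f$ dominates every $\xi_i$ and every term of $R$. Since $\chi_{I\cup J}=D_1+\chi_I\chi_{I\cup J}$, it dominates $\chi_{I\cup J}$ whenever it dominates $\chi_I$. Apply this first to sets of size two, and then to sets of sizes three and four. \qed

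\subsection{Proof of Theorem~\ref{thm:universal}}

\emph{Step 1: the objective.}
Replace each coordinate of $z$ by a block sum. Let $W$ be one plus the norm $\|\cdot\|_1$ of the resulting cube polynomial $F(z)$. The integer $W$ does not depend on $B$, which is chosen in Step~3. Put
\[
 h:=F(z)+WG ,
\]
where $\xi$ in \eqref{eq:G} includes the bits of $z$, and let $f$ be the lift of $h$. By Lemma~\ref{lem:pin}, $h(0)=0$ and $h\ge1$ elsewhere. There are $M=O(p+r+B)$ bits before the lift and at most $M^4$ after it. Part (a) follows from Lemma~\ref{lem:lift}(a) and the formulas \eqref{eq:F}, \eqref{eq:G}, and \eqref{eq:lift}.

\emph{Step 2: the map $\pi$.}
Let $e$ be a polynomial of degree at most $d$ in the variables of $f$. Substitute $\chi_I=\xi^I$ and then $\zeta=1$. The result $e^\circ$ has degree at most $\Delta$ in the block bits. With $u=(z,w)$, define for $\|z\|_\infty<2$
\[
 \Psi^e(z):=\Bigl(\sqrt{\kappa_\psi\,\omega_\psi(z,\bar w)}\;p_{e^\circ,\psi}(z,\bar w)\Bigr)_\psi .
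\]
This vector is analytic in $z$ and linear in $e$, and
\begin{equation}\label{eq:Psi}
 \|\Psi^e(z)\|^2=\sE\bigl((e^\circ)^2\bigr)(z,\bar w).
\end{equation}
The difference of two expansions \eqref{eq:expand} of the same function gives a vector of norm zero. So $\Psi^e$ may be computed from any such expansion of $e^\circ$. In particular, if $e^\circ$ is a polynomial of degree at most two in the block sums, then $\Psi^e$ has the coordinate $e^\circ(z,\bar w)$ at $\psi=1$, and its other coordinates vanish.

Define
\[
 \pi_i(S):=-\sum_{T,T'}S_{T,T'}\,\ip{[s^2]\Psi^{x^T}}{[\alpha_i^2]\Psi^{x^{T'}}} .
\]
In each inner product, the square roots of $\kappa_\psi$ and of the factors involving $\bar w$ occur twice. The other square roots have rational Taylor coefficients. So the inner product is a rational polynomial in $\bar w$. It is determined by the way the at most $2\Delta$ block bits occurring in $x^T$ and $x^{T'}$ are grouped into lifted variables and placed in the blocks. Up to renaming blocks, the number of such patterns depends only on $d$. This proves (d).

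\emph{Step 3: every certificate decodes.}
Let $S\in\cS_d(f)$. Factoring $S$ gives $f=\sum_le_l^2$ with $\deg e_l\le d$. Put $\Psi:=(\Psi^{e_l})_l$ and $\nu:=\sqrt W\,\eps_B$. Then $\pi_i(S)=-\ip{[s^2]\Psi}{[\alpha_i^2]\Psi}$. By \eqref{eq:Psi} and Lemma~\ref{lem:pin},
\begin{equation}\label{eq:key}
 \|\Psi(z)\|^2=F(z)+\nu^2 .
\end{equation}
Our choice of $B$ will ensure $\nu\le1$. Let $\Psi_j$ be the homogeneous part of degree $j$ in the Taylor series of $\Psi$. We claim that
\begin{equation}\label{eq:Lambda}
 \|\Psi_j(z)\|\le\Lambda:=C_d\sqrt{1+\|F\|_1}\qquad(j\le4,\ \|z\|_\infty\le1),
\end{equation}
where $C_d\ge1$ depends only on $d$, and $\|F\|_1$ is taken in the variables $z$.

Each coordinate of $\Psi$ has the form $\sqrt{\omega(z)}\,P(z)$. Here $\deg P\le\Delta$, and $\omega$ is a product of at most $\Delta$ factors $1-z_i^2/k^2$, each at least $3/4$ on the unit box. By \eqref{eq:key}, the vector of all the polynomials $P$ has norm at most $(4/3)^{\Delta/2}\sqrt{1+\|F\|_1}$ on the box. Fix $z$ in the box and restrict to the line $\lambda\mapsto\lambda z$. Interpolation at $\Delta+1$ points of $[-1,1]$ bounds the vector coefficients in $\lambda$ by a constant multiple of the same quantity. The first five Taylor coefficients of each $\sqrt{\omega(\lambda z)}$ are bounded in terms of $\Delta$ alone. This proves \eqref{eq:Lambda}.

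Compare the terms of degrees $0$, $2$, and $4$ in \eqref{eq:key}:
\[
 \|\Psi_0\|=\nu,\qquad
 \|\Psi_1\|^2=-2\ip{\Psi_0}{\Psi_2},\qquad
 \|\Psi_2\|^2-F=-2\ip{\Psi_1}{\Psi_3}-2\ip{\Psi_0}{\Psi_4}.
\]
On the unit box this gives $\|\Psi_1\|\le\sqrt{2\nu\Lambda}$, and then
\[
 \bigl|\|\Psi_2\|^2-F\bigr|\le\delta:=5\Lambda^2\sqrt\nu .
\]
Choose $B$ so that $2(r+2)H\sqrt\delta\le\eps_\ell$. This also gives $\delta\le\frac14$ and $\nu\le1$. The logarithms of $H$, $W$, and $\Lambda$ are polynomial in the encoding length $L$ of the pencil, so $B=\ell+O(\log L)$ suffices. The construction therefore takes polynomial time. Lemma~\ref{lem:decode} with $\Phi=\Psi_2$ proves (b).

\emph{Step 4: every solution occurs.}
Let $y\in K$. By \eqref{eq:Fsos}, $F(z)\succeq_20$, so $h$ dominates everything that $G$ dominates. By Lemmas~\ref{lem:pin}, \ref{lem:lift}(c), and~\ref{lem:dom}, $f$ is benign at every order from $2$ to $n$.

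Equations \eqref{eq:Fsos} and \eqref{eq:G} write $h$ as a sum of squares. Lemma~\ref{lem:lift}(b) lifts this to $f=\sum_le_l^2$, with a Gram matrix $S\in\cS_d(f)$. Each $e_l^\circ$ is zero, or a quadratic in $w$, or one of the quadratic forms squared in \eqref{eq:Fsos}. By Step~2, it contributes $-[s^2]e_l^\circ\cdot[\alpha_i^2]e_l^\circ$ to $\pi_i(S)$. Only $g_i-y_is^2$ can contain both monomials, so $\pi_i(S)=y_i$. This proves (c). \qed

\section{Proofs of the Complexity Results}\label{app:complexity}

\subsection{Two published facts and a stability lemma}

\begin{fact}[\cite{BR10}]\label{fact:ball}
There is an absolute constant $C$ with the following property. Let $V$ be the real solution set of a system of equations and non-strict inequalities of degree at most two, with integer coefficients and total encoding length $L$. The ball of radius $2^{2^{CL}}$ about the origin meets $V$ if $V\ne\emptyset$, and contains $V$ if $V$ is bounded.
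\end{fact}

\begin{fact}[\cite{Ram97}]\label{fact:ramana}
From an instance of $\SDF$, one can compute in polynomial time another instance that is feasible exactly when the first is infeasible.
\end{fact}

Fact~\ref{fact:ball} applies to matrix inequalities, because $Y\succeq0$ can be written as $Y=UU^\top$ with new variables $U$.

\begin{lemma}[Stability]\label{lem:stable}
Let $A$ be a pencil of encoding length $L$, and let $j\ge0$. The following hold with $\ell$ equal to a fixed polynomial in $L$ and $j$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $K=\emptyset$, then $K(\eps_\ell)=\emptyset$.
\item If $K\ne\emptyset$ and $y_1=y^*$ throughout $K$, then $|y_1-y^*|<\eps_j$ throughout $K(\eps_\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), consider the system $y\in K(\eps)$, $0\le\eps\le1$, $\eps\mu=1$, with $\eps$ and $\mu$ as unknowns. For (b), add the conditions $y'\in K$ and $(y_1-y_1')^2\ge a_j^2$, where $2a_0=1$ and $a_i=a_{i-1}^2$. In either case, compactness and the hypothesis show that $\eps$ is bounded away from zero on the solution set. The solution set is therefore bounded. By Fact~\ref{fact:ball}, every solution has $\mu<1/\eps_\ell$ for a suitable polynomial $\ell$. So no solution has $\eps=\eps_\ell$.
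\end{proof}

\subsection{Proof of Theorem~\ref{thm:complete}}

\emph{Reductions to $\SDF$.}
The minimizer gives $\OPT(f)$, so $\cS_d(f)$ is a rational spectrahedron with a description of polynomial size. One call decides $\Exact_d$. For $\Cert_d$, start from a box that contains $\cS_d(f)$, given by \eqref{eq:trace}. Halve its sides in turn, using one call each time to keep a half that meets $\cS_d(f)$. After polynomially many calls, the box has diameter at most one.

\emph{A normal form.}
Take an instance $M_0+\sum_ix_iM_i\succeq0$. By Fact~\ref{fact:ball}, if it is feasible, it has a solution with $\|x\|_\infty\le1/\eps_j$, where $j$ is a fixed polynomial in its length. Hence it is feasible exactly when the system
\[
 x_0M_0+\sum_ix_iM_i\succeq0,\qquad 2a_0=1,\qquad
 \begin{pmatrix}a_i&a_{i-1}\\a_{i-1}&1\end{pmatrix}\succeq0\quad(1\le i\le j),\qquad x_0\ge a_j
\]
has a solution with all variables in $[-1,1]$. Indeed, the system forces $x_0\ge\eps_j>0$, and it permits $x_0=\eps_j$.

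Divide the first inequality by a power of two larger than the absolute values of all its entries. Each term becomes a signed sum of distinct numbers $2^{-k}x_i$. Introduce these as variables, through $x_i^{(0)}=x_i$ and $2x_i^{(k)}=x_i^{(k-1)}$. Write the equations and the box constraints as $1\times1$ blocks. The result is a pencil $A^+$ with entries in $\{0,\pm1,\pm2\}$. Its solutions lie in the unit box, and it is feasible exactly when the original instance is.

We use one further operation. If a pencil has $r$ variables, \emph{rescaling} means writing its variable vector as $ry$. This maps solutions in the unit box into the unit ball.

\emph{Reduction to $\Exact_d$.}
Apply Theorem~\ref{thm:universal} to the rescaled pencil $A^+$, with $\ell$ from Lemma~\ref{lem:stable}(a). If the instance is feasible, then $f$ is benign. Otherwise $K(\eps_\ell)=\emptyset$, so $\cS_d(f)=\emptyset$ and order $d$ is not exact.

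\emph{Reduction to $\Cert_d$.}
Let $A^-$ be the normal form of the instance given by Fact~\ref{fact:ramana}. Exactly one of $A^+$ and $A^-$ is feasible. Consider the system
\[
 0\le\lambda\le1,\qquad \lambda A_0^++\sum_ix_iA_i^+\succeq0,\qquad (1-\lambda)A_0^-+\sum_ix_i'A_i^-\succeq0 .
\]
It has a solution in the unit box, of the form $(1,x,0)$ or $(0,0,x')$. A solution with $\lambda>0$ makes $A^+$ feasible, and a solution with $\lambda<1$ makes $A^-$ feasible. Rescale, with $\lambda$ as the first variable. We obtain $K\ne\emptyset$. On $K$ we have $y_1=1/r$ if the original instance is feasible, and $y_1=0$ otherwise.

Take $\ell$ from Lemma~\ref{lem:stable}(b) with $j=r+2$, so that $\eps_j\le1/(4r)$. Theorem~\ref{thm:universal} gives an objective $f$ that is benign from order two on. For every $S\in\cS_d(f)$, the number $\pi_1(S)$ is within $1/(4r)$ of the value of $y_1$ on $K$.

By part (d) of that theorem, $\pi_1$ has norm $O(N)$. Choose an integer $\Gamma=O(rN)$ with $\Gamma\ge\max\{1,10r\|\pi_1\|\}$, and call $\Cert_d$ on $\Gamma f$. This objective has polynomially bounded coefficients. If the answer is $\widetilde S$, then $\widetilde S/\Gamma$ is within $1/\Gamma$ of $\cS_d(f)$. Using part (d), compute $\pi_1(\widetilde S/\Gamma)$ to within $1/(10r)$. The total error is at most $1/(4r)+2/(10r)<1/(2r)$, so comparison with $1/(2r)$ decides the instance. \qed

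\subsection{Proof of Theorem~\ref{thm:bits}}

\emph{The pencil.}
Put $a_i^*:=3^{-2^i}$. For a large integer $j$, impose
\begin{gather*}
 3a_0=1,\qquad \lambda_j=1,\qquad 3a_j=\lambda_0-3\sum_{i=1}^j\mu_i,\\
 \begin{pmatrix}a_i&a_{i-1}\\a_{i-1}&1\end{pmatrix}\succeq0,\qquad
 \begin{pmatrix}2\lambda_i&\lambda_{i-1}\\\lambda_{i-1}&2\mu_i\end{pmatrix}\succeq0\qquad(1\le i\le j).
\end{gather*}
The first family of blocks gives $a_j\ge a_j^*$. Testing the second family on the vector $(a_{i-1}^*,-1)$ gives
\[
 \lambda_ia_i^*-\lambda_{i-1}a_{i-1}^*+\mu_i\ge0 .
\]
Summing over $i$ yields $a_j^*\ge\lambda_0/3-\sum_i\mu_i=a_j$. So every solution has $a_j=a_j^*$. One solution is given by $a_i=a_i^*$, $\lambda_{i-1}=2\lambda_ia_{i-1}^*$, and $\mu_i=\lambda_ia_i^*$. All its coordinates lie in $[0,1]$. After rescaling, with $a_j$ as the first variable, $K$ is nonempty and
\[
 y_1=y^*:=\frac1{r\,3^{2^j}}\qquad\text{on }K.
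\]
Lemma~\ref{lem:stable}(b) and Theorem~\ref{thm:universal} give a benign QUBO $f$ in $n=j^{O(1)}$ variables, with polynomially bounded coefficients, such that
\begin{equation}\label{eq:close}
 |\pi_1(S)-y^*|<\eps_{3j}\qquad\text{for all }S\in\cS_d(f).
\end{equation}

\emph{The denominators.}
The coefficients of $\pi_1$ are themselves long numbers, so \eqref{eq:close} does not immediately bound the length of $S$. We use the fact that they involve few powers of two.

Suppose that $S\in\cS_d(f)$ has common denominator $Q\le2^{2^j}$. Let $Q_d$ be a common denominator for the finite list in Theorem~\ref{thm:universal}(d). By that statement and \eqref{eq:trace},
\[
 QQ_d\,\pi_1(S)=\sum_{e\in\mathcal E}n_e2^{-e},\qquad n_e\in\mathbb Z,\qquad |\mathcal E|\le n^C,\qquad \sum_e|n_e|\le Qn^C,
\]
where $\mathcal E$ is a set of nonnegative integers and $C$ depends only on $d$.

For large $j$ we have $2^{j-1}>n^C$. So one of the intervals $(k2^{2j},(k+1)2^{2j}]$ with $0\le k<2^{j-1}$ misses $\mathcal E$. Let $e_0\le2^{3j-1}$ be its left endpoint. After multiplication by $2^{e_0}$, the terms with $e\le e_0$ are integers, and the others sum to at most $Qn^C2^{-2^{2j}}$ in absolute value. With \eqref{eq:close}, this gives for large $j$
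\[
 \dist\bigl(2^{e_0}QQ_d\,y^*,\ \mathbb Z\bigr)\le Qn^C2^{-2^{2j}}+QQ_d2^{-2^{3j-1}}<y^* .
\]
Since $1/y^*$ is an integer, the left side is an integer multiple of $y^*$, so it is zero. Hence $3^{2^j}$ divides $QQ_d$. This is impossible for large $j$, because $QQ_d\le2^{2^j}Q_d$. Therefore $Q>2^{2^j}$, and $j\ge n^c$ for some $c>0$. \qed

\section{Proof of the Iteration Bound}\label{app:slow}

\subsection{The algorithms}

We recall the following from \cite[\S3, \S5, Appendices B and F]{Kan26}. The relaxation is $\min\{\ip{C_f}X:\cA_dX=e_1,\ X\succeq0\}$, where $C_f$ is the symmetric Gram representative of $f$ of least Frobenius norm. The first constraint is $X_{\emptyset,\emptyset}=1$. Each other constraint equates one entry with a reference entry that represents the same monomial.

Let $\sP$ be the orthogonal projector onto the range of $\cA_d^*$, let $\sP^\perp=\mathrm{Id}-\sP$, and let $\Pi_+$ be the projection onto the positive semidefinite cone. Feasible matrices satisfy $\sP X=I$, and certificates satisfy $\sP^\perp(S-C_f)=0$. The residual
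\[
 \delta_\sigma(Z)=-\sP\bigl(\Pi_+(Z)-I\bigr)-\sP^\perp\bigl(Z-\Pi_+(Z)+\sigma C_f\bigr)
\]
is $1$-Lipschitz. For benign $f$, its zero set is $\mathcal Z_\star=X_\star-\sigma\cS_d(f)$.

For ADMM and sGS--ADMM, the sequence $Z^k=\sP^\perp X^k+I-\sigma\sP S^k-\sigma\sP^\perp C_f$ follows the map $\mathrm{Id}+(\sP+\tau\sP^\perp)\delta_\sigma$. This map is nonexpansive in the metric $\sP+\tau^{-1}\sP^\perp$. The primal iterates satisfy
\begin{equation}\label{eq:primal}
\begin{aligned}
 X^{k+1}&=(1-\tau)X^k+\tau\Pi_+(Z^k)&&\text{(ADMM)},\\
 \sP X^{k+1}-I&=(1-\tau)(\sP X^k-I)&&\text{(sGS--ADMM)}.
\end{aligned}
\end{equation}
PDHG is the map
\[
 X^+=\Pi_+\bigl(X-\eta_x(C_f-\cA_d^*\lambda)\bigr),\qquad
 \lambda^+=\lambda+\eta_y\bigl(e_1-\cA_d(2X^+-X)\bigr).
\]
It is nonexpansive in a norm whose square lies between $1-\theta$ and $1+\theta$ times $\|X\|_F^2/\eta_x+\|\lambda\|_2^2/\eta_y$.

\subsection{Proof of Theorem~\ref{thm:slow}}

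\emph{The instance.}
Let $f_0$ be the lift of $G$, with only the blocks $w_0,\dots,w_B$. It has $n_0=B^{O(1)}$ variables, and $\|f_0\|_1=B^{O(1)}$. Take $B=\lceil n^c\rceil$, with $c$ so small that $(n_0+1)^{2d}\le n$ and $\|f_0\|_1\le n$ for large $n$. Add $n-n_0$ new bits $\xi_i'$ and put
\[
 f:=f_0+(1-\zeta)\sum_i\xi_i' .
\]
By Lemmas~\ref{lem:pin} and~\ref{lem:lift}, $f$ dominates the old bits. It also dominates each $\xi_i'=\zeta\xi_i'+(1-\zeta)\xi_i'$. So $f$ is benign by Lemma~\ref{lem:dom}. Fix $S\in\cS_d(f)$. Since $\OPT(f)=0$, \eqref{eq:trace} gives $\|C_f\|_F\le\|S\|_F\le2n$.

\emph{A nearly optimal moment matrix of small norm.}
For $e$ of degree at most $2d$, define $\widetilde L(e)$ as follows. Average $e$ uniformly over the new bits, substitute $\chi_I=\xi^I$ and $\zeta=1$, apply $\sE$, and evaluate at $\bar w$. Lemma~\ref{lem:block}, applied for each fixed value of the new bits, shows that $\widetilde L$ is nonnegative on squares of polynomials of degree at most $d$. So its moment matrix $\widetilde X$ is feasible, and $\ip S{\widetilde X}=\widetilde L(f)=\eps_B^2$.

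The moment $\widetilde L(x^T)$ vanishes if $T$ contains a new variable. Each row of $\widetilde X$ therefore has at most $(n_0+1)^{2d}\le n$ nonzero entries, and these have absolute value at most one. Hence $\|\widetilde X\|_F\le\sqrt{Nn}$. Since $N\ge n^2/2$,
\begin{equation}\label{eq:small}
 \|\widetilde X\|_F+\|S\|_F+\|C_f\|_F+\|I\|_F=O(N/\sqrt n),\qquad\text{whereas}\qquad\|X_\star\|_F=N .
\end{equation}

\emph{Nearly fixed points.}
Let $X$ be feasible with $\ip SX\le\eps_B^2$, and put $Z=X-\sigma S$. Write $Z=X'-\sigma S'$ with $X'=\Pi_+(Z)$, so that $S'\succeq0$ and $\ip{X'}{S'}=0$. Then $X'-X=\sigma(S'-S)$, and
\[
 \|X'-X\|_F^2=\sigma\ip{X'-X}{S'-S}\le\sigma\ip XS .
\]
Also $\delta_\sigma(Z)=(\sP^\perp-\sP)(X'-X)$. Hence
\begin{equation}\label{eq:near}
 \|\delta_\sigma(Z)\|_F=\|\Pi_+(Z)-X\|_F\le\sqrt\sigma\,\eps_B .
\end{equation}

\emph{Part (a).}
For a nonexpansive map $\mathcal T$ and any points $\omega,\widetilde\omega$, induction gives
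\begin{equation}\label{eq:drift}
 \|\mathcal T^k\omega-\widetilde\omega\|\le\|\omega-\widetilde\omega\|+k\|\mathcal T\widetilde\omega-\widetilde\omega\| .
\end{equation}
Let $k\le1/\eps_B$. For ADMM and sGS--ADMM, take $\widetilde\omega=\widetilde X-\sigma S$ and $\omega=Z^0=I-\sigma\sP^\perp C_f$. Equations \eqref{eq:small}--\eqref{eq:drift} give $\|Z^k\|_F=O(N/\sqrt n)$. Now use \eqref{eq:primal}, the inequality $|1-\tau|<1$, and the identity $\sP^\perp X^k=\sP^\perp(Z^k+\sigma C_f)$. They give $\|X^k\|_F=O(N/\sqrt n)$ for both methods.

For PDHG, take $\widetilde\omega=(\widetilde X,\lambda_S)$, where $\cA_d^*\lambda_S=C_f-S$. The first entry of $\lambda_S$ is the optimal value $0$. Every other constraint matrix has an entry $1$ or $\frac12$ at a position where all remaining constraint matrices vanish. Thus $\|\lambda_S\|_2\le2\|C_f-S\|_F=O(n)$.

By \eqref{eq:near} with $\sigma=\eta_x$, one step moves $\widetilde\omega$ by $(E,-2\eta_y\cA_dE)$, where $\|E\|_F\le\sqrt{\eta_x}\,\eps_B$. This displacement has PDHG norm $O(\eps_B)$. Since $\|\cA_d\|_{\rm op}\ge1$, we have $\eta_x\le\sqrt\rho$. Multiplying \eqref{eq:drift} by $\sqrt{\eta_x}$ now gives
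\[
 \|X^k-\widetilde X\|_F=O\bigl(\|\widetilde X\|_F+\sqrt\rho\,\|\lambda_S\|_2+1\bigr)=O(N/\sqrt n).
\]
In all three cases $\|X^k-X_\star\|_F\ge N-O(N/\sqrt n)$. Since $1/\eps_B\ge2^{2^{n^c}}$, this proves (a).

\emph{Part (b).}
Put $t=\min\{t_\sigma,1\}$. For large $n$ we have $\|\widetilde X-X_\star\|_F\ge1$. So the segment from $X_\star$ to $\widetilde X$ contains a matrix $X$ with $\|X-X_\star\|_F=t$. It is feasible, and $\ip SX\le\eps_B^2$. Put $Z=X-\sigma S$. The map $\Pi_+$ is nonexpansive and sends $\mathcal Z_\star$ to $X_\star$, so \eqref{eq:near} gives
\[
 t-\sqrt\sigma\,\eps_B\le\dist_F(Z,\mathcal Z_\star)\le t .
\]
By \eqref{eq:eb} and \eqref{eq:near}, $c_\sigma(t-\sqrt\sigma\,\eps_B)\le\sqrt\sigma\,\eps_B$. Finally $c_\sigma\le1$, because $\delta_\sigma$ is $1$-Lipschitz. Hence $c_\sigma t\le2\sqrt\sigma\,\eps_B$. \qed

\end{document}
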